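# The Worst-Case Optimality Gap of Exact-Step ADMM for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and El Gamal minimize the information bottleneck (IB) Lagrangian $I(X;Z)-\beta I(Y;Z)$ with a two-block alternating direction method of multipliers (ADMM), and suggest that their guarantee may extend to global convergence. We determine, up to an additive $O(\beta)$, how close this iteration comes to the global optimum in the worst case when both blocks are minimized exactly. Let $Z$ have $N\ge3$ symbols, let $\beta>1$, and write the penalty coefficient as $c=(\beta-1)NT$. Over all finite sources and initial points, the largest long-run average gap to the best $N$-symbol encoder is $(\beta-1)\min\{\log N,\lambda(T)\}\pm O(\beta)$. Here $\lambda(T)=\log(1/T)$ for $T\le1$ and $\lambda(T)=\log T-\log(1+\log T)$ for $T\ge1$. The upper bound does not assume that the iterates converge. The lower bounds hold for strictly positive sources and for every weight of the Bregman regularizer. Consequently, for fixed $\beta$, the worst-case gap stays bounded as $N$ grows if and only if $c=\Theta(N)$. No choice of parameters brings it below an absolute constant times $\beta-1$.

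## I. Introduction

The information bottleneck (IB) method [1] compresses an observation $X$ into a representation $Z$ that remains informative about a target $Y$. For a known joint distribution and a trade-off parameter $\beta$, one minimizes
$$\mathcal L_{IB}:=I(X;Z)-\beta I(Y;Z)\tag{1}$$
over encoders $p(z|x)$, subject to the Markov chain $Y-X-Z$. The objective is non-convex, and the Blahut-Arimoto-type iteration of [1] need not find its minimum. Bruno and Vaccaro [2] recently showed that computing the minimum over all finite representations is NP-hard.

Bayat and Wei [3] applied the alternating direction method of multipliers (ADMM) to (1). Huang and El Gamal [4] reduced that scheme to two blocks by keeping the marginal $p(z)$ as the only augmented variable, and they added a Bregman regularizer. Under positivity assumptions, they state convergence to a stationary point for every penalty coefficient $c$. They close by suggesting that the guarantee could be strengthened to global convergence. Later work treats local linear rates for large penalties [5], a perfect-privacy constraint [6], and a semi-relaxed formulation [7]. For general non-convex ADMM with one smooth term, Themelis and Patrinos [8] give tight penalty thresholds. These guarantees concern stationary points or local minima. We know of no earlier result that determines how the distance of the ADMM objective values from the global minimum of (1) depends on the penalty.

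We determine this dependence for the iteration of [4], with each block minimized exactly. For $N\ge3$ representation symbols and $\beta>1$, the natural scale of the penalty turns out to be $(\beta-1)N$. At that scale, the long-run average gap is at most $5\beta$ for every finite source and every initial point. Away from it, the worst-case gap grows logarithmically, for two different reasons. A small penalty can make every encoder update leave most symbols almost unused. A large penalty can trap the iteration near a poor local minimum. Our upper and lower bounds agree up to an additive $O(\beta)$, including a second-order term on the large-penalty side (Theorem 4).

The encoder block is itself non-convex, so the upper bound is not a polynomial-time guarantee. The lower bounds show what the method fails to achieve even when that block is solved perfectly. We do not analyze the gradient implementation used in the experiments of [4].

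## II. Problem Formulation

Logarithms are natural, $\|\cdot\|$ is the 2-norm, and $D$ is the Kullback-Leibler divergence. We write $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. A *source* is a joint distribution of $(X,Y)$ on finite alphabets, with letters of probability zero removed. It is *positive* if $p(y|x)>0$ for all $x,y$.

Throughout, $Z$ takes values in $\{1,\dots,N\}$ with $N\ge3$, $u$ is the uniform distribution on this set, and
$$b:=\beta-1>0.$$
For an encoder $P=(P(z|x))$, let $BP$ be the induced distribution of $Z$. As in [4], we split the objective as
$$\mathcal L_{IB}(P)=G(P)-bH(BP),\qquad G(P):=\beta H(Z|Y)-H(Z|X).$$
Data processing gives $G\ge0$. With an augmented variable $q$ in place of $p(z)$, the augmented Lagrangian is
$$\mathcal L_c(q,P,\mu)=G(P)-bH(q)+\langle\mu,q-BP\rangle+\frac c2\|q-BP\|^2.$$
For a penalty $c>0$ and a regularization weight $\omega\ge0$, the iteration of [4] is
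$$\begin{aligned}
P^{k+1}&\in\arg\min_P\ \mathcal L_c(q^k,P,\mu^k),\\
q^{k+1}&=\arg\min_q\ \mathcal L_c(q,P^{k+1},\mu^k)+\omega D(q\|q^k),\\
\mu^{k+1}&=\mu^k+c\,(q^{k+1}-BP^{k+1}).
\end{aligned}\tag{2}$$
The minima are global, over all encoders and all probability vectors respectively.

The sum of the entries of $\mu$ is conserved, and adding a constant vector to $\mu$ affects neither minimization. We therefore define a *state* to be a pair $(q,\mu)$ in which $q$ is a positive probability vector and the entries of $\mu$ sum to zero. A *run* is any sequence that starts from a state and obeys (2), with ties broken arbitrarily.

Let $\mathcal L^*$ be the minimum of $\mathcal L_{IB}$ over encoders with $N$ symbols. The *gap* of an encoder is $\Delta(P):=\mathcal L_{IB}(P)-\mathcal L^*$. We study
$$\Gamma(N,\beta,c,\omega):=\sup_{\text{sources, runs}}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Delta(P^k).$$
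The answer is expressed through
$$T:=\frac{c}{bN},\qquad \lambda(T):=|\log T|-\log(1+\log^+T),\qquad \Lambda:=\min\{\log N,\lambda(T)\}.$$
We also put $\ell:=b\log^+T$.

## III. Proposed Approach

### A. The Two Optimality Conditions

Consider one step from a state $(q,\mu)$. Let $P$ be the new encoder, $r=BP$ its marginal, and $\nu=\mu+c(q-r)$. Expanding the square in the first line of (2) gives
$$G(P')-G(P)\ge\langle\nu,BP'-r\rangle-\frac c2\|BP'-r\|^2\quad\text{for every encoder }P'.\tag{3}$$
The right side involves $P'$ only through its marginal. We may therefore compare $P$ with very different encoders, provided that their marginals are close to $r$. This feature of the splitting in [4] is what makes a global bound possible.

The last two lines of (2) define a map $(q^+,\mu^+)=\mathcal M(q,\mu,r)$ for every probability vector $r$. The $q$-subproblem is strictly convex, so its minimizer is unique and $\mathcal M$ is continuous. The minimizer is positive because entropy has infinite slope at the boundary. Hence $\mathcal M$ is characterized by
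$$\mu^+=\mu+c(q^+-r),\qquad \mu^++b\log q^++\omega(\log q^+-\log q)\in\mathbb R\mathbf 1.\tag{4}$$

### B. Two Families of Sources

*Block sources.* The alphabet of $X$ consists of $m$ blocks. Each block has probability $w$ and contains $n$ equiprobable letters. If $mw<1$, one extra block with a single letter carries the remaining probability.

Let $J$ be the block of $X$, let $X'$ be a conditionally independent copy of $X$ given $J$, and let $S$ be the unordered pair $\{X,X'\}$. Using an independent coin, set $Y=(0,X)$ with probability $1/\beta$ and $Y=(1,S)$ otherwise. Then $\beta H(Z|Y)=H(Z|X)+bH(Z|S)$, so
$$G=bH(Z|S),\qquad \mathcal L_{IB}=-bI(Z;S).\tag{5}$$
A channel that reveals either its input or a pair of inputs also appears in the privacy funnel reduction of [2].

*Heavy-light sources.* Here $Y=X$. There are $M$ heavy letters, each of probability $w=(1-\alpha)/M$, and $N-1$ light letters, each of probability $a=\alpha/(N-1)$. The encoder $\bar P$ sends all heavy letters to symbol 1 and gives each light letter a symbol of its own. Its marginal is $v=(1-\alpha,a,\dots,a)$. Deterministic IB sources and their perturbations are studied for other purposes in [9].

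To make either source positive, we mix $p(y|x)$ with a small multiple of the uniform distribution on the alphabet of $Y$. This leaves $B$ unchanged. The function $G$ is uniformly continuous in the channel and the encoder jointly. So, for any $\eta>0$, a small enough mixing weight gives
$$\sup_P|G(P)-G_0(P)|\le\eta,\qquad\text{and hence}\qquad\sup_P|\Delta(P)-\Delta_0(P)|\le2\eta.\tag{6}$$
The subscript 0 refers to the original source. We call the new source an *$\eta$-perturbation*.

## IV. Optimality Analysis

### A. Preliminaries

For a positive probability vector $v$, let $\mu_v$ be the vector $-b\log v$, shifted so that its entries sum to zero. Define
$$V_v(q,\mu):=\frac c2\|q-v\|^2+\frac1{2c}\|\mu-\mu_v\|^2+(\omega+b)D(v\|q).$$
The first lemma is the standard ADMM energy calculation with a Bregman term; see [10]–[12] and [4, Appendix B]. In [4] the energy is centered at a stationary point. Our upper bound centers it at the uniform distribution.

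**Lemma 1.** *Let $(q,\mu)$ be a state and $r$ any probability vector. Put $(q^+,\mu^+)=\mathcal M(q,\mu,r)$ and $\nu=\mu+c(q-r)$. Then*
$$\langle\nu-\mu_v,r-v\rangle\le V_v(q,\mu)-V_v(q^+,\mu^+)-bD(q^+\|v)-bD(v\|q)-\frac c2\|q-r\|^2.$$

*Proof:* See Appendix A. ∎

Since we do not assume convergence, we must also control the discrepancy between $q$ and $r$.

**Lemma 2.** *For probability vectors $q>0$ and $r$, and any $d\in[0,\infty)^N$,*
$$b[H(q)-H(r)]-\frac c4\|q-r\|^2\le b\Big[\log^+\frac1T+\log2+\frac4{e^2}\Big],\tag{7}$$
$$\langle u,d\rangle+\sum_zr_z(\ell-d_z)_++bD(u\|q)+\frac c4\|q-r\|^2\ge b\Big[\log(1+\log^+T)-\frac4{e^2}\Big].\tag{8}$$

*Proof:* See Appendix B. ∎

### B. Proof of the Upper Bound

The next lemma turns (3) into a comparison with the global optimum. Its second step sums one test move for each optimal cluster, an idea familiar from local search for $k$-median [13].

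**Lemma 3.** *Suppose that $P$, with marginal $r$, satisfies (3) for some $\nu$. Put $d_z=\max_{z'}\nu_{z'}-\nu_z$. Then*
$$\Delta(P)\le bD(r\|u)-\sum_zr_z(d_z-\ell)_++3\beta.$$

*Proof:* For a function $f\ge0$ of $x$, write $|f|=E[f(X)]$ and $\hat f(y)=E[f(X)|Y=y]$. Define
$$\Psi(f)=E[f\log f]-\beta E[\hat f\log\hat f],\qquad\Phi(f)=\Psi(f)+b|f|\log|f|.$$
With $f_z=P(z|\cdot)$, we have $G(P)=\sum_z\Psi(f_z)$ and $\mathcal L_{IB}(P)=\sum_z\Phi(f_z)$. We use two properties:
$$\Phi(\theta f)=\theta\Phi(f)\quad(\theta\ge0),\qquad\Psi(f+g)\le\Psi(f)+\Psi(g).\tag{9}$$
The first follows by substitution. For the second, let $\chi(s,t)=(s+t)\log(s+t)-s\log s-t\log t$, which is non-negative and concave. Then
$$\Psi(f)+\Psi(g)-\Psi(f+g)=\beta E[\chi(\hat f,\hat g)]-E[\chi(f,g)]\ge0$$
by Jensen's inequality.

Let $f_1^*,\dots,f_N^*$ describe an optimal representation $Z^*$, generated from $X$ independently of $Z$. Set
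$$A=\{z:d_z\le\ell\},\quad r_A=\sum_{z\in A}r_z,\quad g_j=f_j^*\sum_{z\in A}f_z,\quad h_j=f_j^*\sum_{z\notin A}f_z.$$
The $2N$ functions $g_j,h_j$ describe the pair $(Z^*,\mathbf 1\{Z\in A\})$. Appending this bit to $Z^*$ raises the information about $X$ by at most $\log2$ and does not lower the information about $Y$. Thus
$$\sum_j[\Phi(g_j)+\Phi(h_j)]\le\mathcal L^*+\log2.\tag{10}$$

*Step 1: the symbols in $A$.* We re-encode these symbols without changing their probabilities. Choose a non-negative matrix $(\gamma_{jz})_{j\le N,\,z\in A}$ with row sums $|g_j|$, column sums $r_z$, and at most $2N$ non-zero entries. The northwest-corner rule produces one, since each of its assignments exhausts a row or a column.

For $z\in A$, replace $f_z$ by $\sum_j\gamma_{jz}g_j/|g_j|$, omitting the indices with $|g_j|=0$. The result is an encoder with marginal $r$. By (3) and (9),
$$\sum_{z\in A}\Psi(f_z)\le\sum_j\Phi(g_j)-b\sum_{j,z}\gamma_{jz}\log\gamma_{jz}\le\sum_j\Phi(g_j)+b\,r_A\log\frac{2N}{r_A}.\tag{11}$$
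If $r_A=0$, every term in (11) is zero.

*Step 2: the symbols outside $A$.* Choose $z_0$ with $d_{z_0}=0$, so that $z_0\in A$. Put $s=1/(N\max\{T,1\})$. Then $cs\le b$ and $b\log(1/s)=b\log N+\ell$. Write $f_{zj}=f_zf_j^*$.

Fix $j$ with $|h_j|>0$, and let $s_j=\min\{|h_j|,s\}$ and $\theta=s_j/|h_j|$. Define an encoder $P'$ by
$$f'_{z_0}=f_{z_0}+\theta h_j,\qquad f'_z=f_z-\theta f_{zj}\quad(z\notin A),$$
leaving the other symbols unchanged. This moves total probability $s_j$ to $z_0$, so
$$\langle\nu,BP'-r\rangle=\theta\sum_{z\notin A}d_z|f_{zj}|,\qquad\frac c2\|BP'-r\|^2\le cs_j^2\le\theta b|h_j|.$$
By (9),
$$\Psi(f'_{z_0})-\Psi(f_{z_0})\le\Psi(\theta h_j)=\theta\big[\Phi(h_j)-b|h_j|\log s_j\big].$$
For $z\notin A$, we use $f_z'\log f_z'\le f_z'\log f_z$ in the first term of $\Psi$, and the tangent inequality for $t\log t$ in the second. This gives $\Psi(f_z')-\Psi(f_z)\le\theta R_{zj}$, where
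$$R_{zj}=-E[f_{zj}\log f_z]+\beta E[\hat f_{zj}(1+\log\hat f_z)].$$
The two integrands are taken to be zero where $f_z=0$ and where $\hat f_z=0$, respectively.

Substitute these estimates into (3) and divide by $\theta$. Since $-|h_j|\log s_j\le|h_j|\log(1/s)+s/e$, we obtain
$$\sum_{z\notin A}\big(d_z|f_{zj}|-R_{zj}\big)\le\Phi(h_j)+|h_j|(b\log N+\ell+b)+\frac{bs}e.$$
This also holds when $|h_j|=0$, because the left side then vanishes. Now sum over $j$. From $\sum_jf_{zj}=f_z$ we get $\sum_jR_{zj}=-\Psi(f_z)+\beta r_z$. Also $\sum_j|h_j|=1-r_A$ and $Ns\le1$. Hence
$$\sum_{z\notin A}\big[\Psi(f_z)+r_z(d_z-\ell)\big]\le\sum_j\Phi(h_j)+(1-r_A)(b\log N+b+\beta)+\frac be.\tag{12}$$

Adding (11) and (12) and using (10), we find
$$G(P)+\sum_zr_z(d_z-\ell)_+\le\mathcal L^*+b\log N+\log2+\beta+b\Big[r_A\log\frac2{r_A}+1-r_A+\frac1e\Big].$$
The bracket is at most $1+2/e<2$, and $\log2+\beta+2b\le3\beta$. Subtracting $bH(r)$ from both sides proves the lemma. ∎

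**Theorem 1.** *For every source, every $c>0$ and $\omega\ge0$, every run of (2), and every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\Delta(P^k)\le b\Lambda+5\beta+\frac{W^0}K,$$
*where $W^k:=V_u(q^k,\mu^k)+bD(q^k\|u)$.*

*Proof:* Lemma 3 gives $\Delta(P^k)\le b\log N+3\beta$ for all $k\ge1$. It therefore suffices to prove the bound with $\lambda(T)$ in place of $\Lambda$.

Consider the step from $(q,\mu)=(q^k,\mu^k)$, with $r,\nu,d$ as above. We have the identities
$$-(d_z-\ell)_+=\ell-d_z-(\ell-d_z)_+,\qquad-\langle r,d\rangle=\langle\nu,r-u\rangle-\langle u,d\rangle.$$
They put Lemma 3 in the form
$$\Delta(P^{k+1})\le bD(r\|u)+\langle\nu,r-u\rangle+\ell+3\beta-\langle u,d\rangle-\sum_zr_z(\ell-d_z)_+.$$
Since $\mu_u=0$, Lemma 1 with $v=u$ gives
$$\langle\nu,r-u\rangle\le W^k-W^{k+1}-bD(q\|u)-bD(u\|q)-\frac c2\|q-r\|^2.$$
Note that $D(r\|u)-D(q\|u)=H(q)-H(r)$. So $\Delta(P^{k+1})$ is at most $W^k-W^{k+1}+\ell+3\beta$, plus the left side of (7), minus the left side of (8). Because $\log2+8/e^2<2$, Lemma 2 yields
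$$\Delta(P^{k+1})\le W^k-W^{k+1}+b\lambda(T)+5\beta.$$
Sum over $k=0,\dots,K-1$ and use $W^K\ge0$. ∎

### C. Proof of the Lower Bounds

The first lower bound applies to every encoder that satisfies (3), whatever $\nu$ is. No initialization or rule for updating $q$ and $\mu$ can therefore avoid it. The comparison encoder is obtained by independent randomized rounding [14].

**Theorem 2.** *For every $c>0$, there is a positive source such that, for every $\omega\ge0$, every run and every $k\ge1$,*
$$\Delta(P^k)\ge\frac b{12(1+T)}.$$
*If $T<1$, there is also a positive source for which the same statement holds with the bound $b(\Lambda-3)$.*

*Proof:* Take a block source in which $X$ has at most $N$ letters and $w<b/c$. For an encoder $P$, let $\pi_i$ be the distribution of $Z$ given $J=i$, and put
$$\sigma(P)=\sum_{i=1}^m(1-\|\pi_i\|^2).$$
Given $S=\{x,x'\}$, the distribution of $Z$ is $\frac12[P(\cdot|x)+P(\cdot|x')]$. Within block $i$, the expected squared norm of this vector is at most $\frac12(1+\|\pi_i\|^2)$. Since $H(\pi)\ge1-\|\pi\|^2$ for every distribution $\pi$,
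$$H(Z|S,J=i)\ge\tfrac12(1-\|\pi_i\|^2).$$

Form a random encoder $P'$ as follows. Independently for each $i\le m$, draw a symbol from $\pi_i$ and send all of block $i$ to that symbol. Encode the extra letter, if there is one, as $P$ does. By (5) and independence,
$$G_0(P')\le G_0(P)-\frac{bw}2\sigma(P),\qquad E[BP']=BP,\qquad E\|BP'-BP\|^2=w^2\sigma(P).$$
Suppose that $P$ satisfies (3) for an $\eta$-perturbation. When we average (3) over $P'$, the term containing $\nu$ vanishes, and we obtain
$$\sigma(P)\le\frac{4\eta}{w(b-cw)}.\tag{13}$$

If $\sigma(P)=0$, the encoder depends on $X$ only through $J$, so $I(Z;S)\le H(J)$. On the other hand, the encoder $Z=X$ is feasible and achieves
$$I(X;S)=H(J)+mw\big[\log n-(1-1/n)\log2\big].$$
Therefore, on the set $\{\sigma=0\}$,
$$\Delta_0\ge\gamma:=b\,mw\big[\log n-(1-1/n)\log2\big].$$
The set of encoders is compact, and $\sigma$ and $\Delta_0$ are continuous. By (6) and (13), for any $\gamma'<\gamma$ we can choose $\eta$ so that every encoder satisfying (3) has $\Delta\ge\gamma'$.

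For the first claim, take $n=2$, $m=\lfloor(N-1)/2\rfloor\ge N/4$ and $w=1/(N(1+T))$. Then $w<b/c$, the alphabet has $2m+1\le N$ letters, and
$$\gamma\ge\frac{b\log2}{8(1+T)}>\frac b{12(1+T)}.$$
For the second claim, take $m=\lfloor NT\rfloor+1\le N$, $w=1/m<b/c$ and $n=\lfloor N/m\rfloor$. Since $m\le2\max\{1,NT\}$, we have $n\ge N/(2m)\ge e^\Lambda/4$. Hence $\gamma\ge b(\Lambda-\log8)>b(\Lambda-3)$. ∎

For large penalties we use a heavy-light source whose parameters satisfy
$$0<\alpha\le\frac1{10},\qquad1\le M\le\min\Big\{N,\frac{\alpha T}5\Big\}.\tag{14}$$
The encoder $\bar P$ spends $N-1$ symbols on a set of probability $\alpha$. The next lemma shows that the encoder update cannot repair this. Moving a small part of a heavy letter costs too much conditional entropy, while moving a large part costs too much penalty.

**Lemma 4.** *For the heavy-light source under (14), there is $\kappa>0$ such that every encoder $P$ satisfies*
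$$Q(P):=G_0(P)-\langle\mu_v,BP-v\rangle+\frac c2\|BP-v\|^2\ge\kappa\|BP-v\|.$$

*Proof:* See Appendix C. ∎

**Theorem 3.** *Let $\omega\ge0$, and let $\alpha$ and the integer $M$ satisfy (14). There are a positive source and a non-empty open set of states such that every run starting in this set has*
$$\Delta(P^k)\ge b\big[(1-\alpha)\log M-\tfrac13\big]\quad\text{for all }k\ge1.$$
*One of these runs is constant, and its encoder is a local minimizer of $\mathcal L_{IB}$ with positive entries.*

*Proof:* We use an $\eta$-perturbation of the heavy-light source, decreasing $\eta$ finitely many times in the course of the proof.

*Step 1: an invariant set.* Up to a constant, the encoder update at $(q,\mu)$ minimizes
$$Q(P)+(G-G_0)(P)-\langle\mu-\mu_v+c(q-v),BP-v\rangle.$$
Choose $\delta>0$, independent of $\eta$, such that $\|\mu-\mu_v+c(q-v)\|\le\kappa/2$ on the compact set of states $\mathcal K=\{V_v\le\delta\}$. We have $Q(\bar P)=0$. Comparing with $\bar P$ and using Lemma 4, we see that at any state in $\mathcal K$ every minimizer $P$ satisfies
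$$\|BP-v\|\le4\eta/\kappa.\tag{15}$$

Let $(q,\mu)\in\mathcal K$ and $(q^+,\mu^+)=\mathcal M(q,\mu,v)$. Lemma 1 with $r=v$ gives
$$V_v(q^+,\mu^+)\le\delta-bD(q^+\|v)-bD(v\|q).$$
The right side is less than $\delta$ unless $q=q^+=v$. In that case (4) gives $\mu^+=\mu_v$, so the left side is zero. Thus $V_v(\mathcal M(q,\mu,v))<\delta$ throughout $\mathcal K$.

By compactness and continuity, for small $\eta$ we also have $V_v(\mathcal M(q,\mu,r))<\delta$ whenever $(q,\mu)\in\mathcal K$ and $\|r-v\|\le4\eta/\kappa$. Hence a run that starts in the open set $\{V_v<\delta\}$ stays there, and all its encoders satisfy (15).

*Step 2: the gap.* Since $G\ge0$, we have $\mathcal L_{IB}(P^k)\ge-bH(BP^k)$. By (15), as $\eta\to0$ the entropy $H(BP^k)$ tends, uniformly over these runs and over $k$, to
$$H(v)=h_2(\alpha)+\alpha\log(N-1),$$
where $h_2$ is the binary entropy.

Now take a deterministic encoder that is injective on the heavy letters and injective on the light letters. The two groups may share symbols. This encoder has $G_0=0$, so concavity of entropy gives
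$$\mathcal L^*\le\eta-b\big[(1-\alpha)\log M+\alpha\log(N-1)\big].$$
Because $h_2(\alpha)\le h_2(1/10)<1/3$, the stated bound holds for small $\eta$.

*Step 3: a constant run.* Let $\mathcal N=\{P:\|BP-v\|\le\kappa/c\}$. For the unperturbed source and $P\in\mathcal N$, Lemma 4 gives
$$\mathcal L_{IB}(P)-\mathcal L_{IB}(\bar P)=Q(P)-\frac c2\|BP-v\|^2+bD(BP\|v)\ge\frac\kappa2\|BP-v\|.$$
Let $\tilde P$ minimize the perturbed $\mathcal L_{IB}$ over $\mathcal N$, and put $\tilde q=B\tilde P$. By (6), $\|\tilde q-v\|\le4\eta/\kappa$. Take $\eta$ so small that $4\eta/\kappa<\kappa/c$, $\min_z\tilde q_z\ge a/2$ and $V_v(\tilde q,\mu_{\tilde q})<\delta$. Then $\tilde P$ is a local minimizer of $\mathcal L_{IB}$.

At the state $(\tilde q,\mu_{\tilde q})$, all minimizers of the encoder update lie in $\mathcal N$, by (15). Up to a constant, the objective of that update is
$$\mathcal L_{IB}(P)+\frac c2\|BP-\tilde q\|^2-bD(BP\|\tilde q).$$
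Bounding $D$ by the $\chi^2$-divergence gives $D(BP\|\tilde q)\le(2/a)\|BP-\tilde q\|^2$. Moreover, $ca\ge b\alpha T\ge5b$ by (14). The last two terms therefore have a non-negative sum, which vanishes at $\tilde P$. So $\tilde P$ solves the encoder update, and by (4) the state does not change.

Finally, the source and $\tilde q$ are positive, so $H(Z)$ and $H(Z|Y)$ are differentiable at $\tilde P$. If $\tilde P$ had a zero entry, $-H(Z|X)$ would have derivative $-\infty$ in the direction of the uniform encoder. This would contradict local minimality. ∎

The constant run in Theorem 3 meets all three standing assumptions of [4]: a stationary point exists, the source is positive, and the encoder entries are bounded away from zero. We now combine the three theorems.

**Theorem 4.** *For all $N\ge3$, $\beta>1$, $c>0$ and $\omega\ge0$,*
$$(\beta-1)\max\Big\{\Lambda-5,\frac1{1212}\Big\}\le\Gamma(N,\beta,c,\omega)\le(\beta-1)\Lambda+5\beta.$$
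*The lower bound holds at every iterate of some run on a positive source.*

*Proof:* The upper bound is Theorem 1.

For the constant lower bound, use Theorem 2 when $T<100$. When $T\ge100$, Theorem 3 with $\alpha=1/10$ and $M=2$ gives a gap greater than $b/4$.

It remains to prove the bound $b(\Lambda-5)$ when $\Lambda>5$. For $T<1$, it follows from Theorem 2. For $T\ge1$, put $L=\log T$, and note that $\lambda(T)>5$ forces $L>7$. Take
$$\alpha=\frac1{10+L},\qquad M=\Big\lfloor\frac{e^\Lambda}{11}\Big\rfloor\ge\frac{e^\Lambda}{22}.$$
Condition (14) holds, because $e^\Lambda\le N$ and
$$\frac{\alpha T}5=e^{\lambda(T)}\frac{1+L}{5(10+L)}\ge\frac{e^{\lambda(T)}}{11}.$$
Also $\alpha\log M\le\alpha L\le1$. Theorem 3 therefore gives a gap of at least $b(\Lambda-\log22-4/3)>b(\Lambda-5)$. ∎

## V. Evaluation

We evaluate Theorem 4 for several ways of scaling the penalty, with $\beta>1$ fixed and $N\to\infty$. The implied constants do not depend on $\omega$.

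| Penalty $c$ | $\Gamma/(\beta-1)$ |
|---|---|
| constant | $\log N+O(1)$ |
| $N^\theta$, $0<\theta<1$ | $(1-\theta)\log N+O(1)$ |
| $\Theta(N)$ | $\Theta(1)$ |
| $N^\theta$, $1<\theta\le2$ | $(\theta-1)\log N-\log\log N+O(1)$ |
| at least $N^2\log N$ | $\log N+O(1)$ |

Since $\lambda(T)\to\infty$ both as $T\to0$ and as $T\to\infty$, the worst-case gap is bounded exactly when $c=\Theta(N)$. For comparison, $\mathcal L^*\ge-b\log N$, so an encoder that ignores $X$ has gap at most $b\log N$. In the first and last rows, the worst-case guarantee of (2) improves on that trivial guarantee by at most a constant.

The large-penalty loss already occurs at a fixed point. The unbounded small-penalty loss comes only from runs that fail to converge.

**Corollary 1.** *If $T\le1$ and a run $(P^k,q^k,\mu^k)$ converges, then its limiting encoder has gap at most $3\beta$. Consequently, if $T<1$ and $b(\Lambda-3)>3\beta$, there is a positive source on which no run converges, for any $\omega\ge0$.*

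*Proof:* By (4), each sequence $\log(q_z^k/q_{z'}^k)$ obeys a linear recursion with coefficient $\omega/(b+\omega)<1$ and bounded input. It is therefore bounded, so the limit $q$ is positive. Passing to the limit in (3) and (4) gives an encoder $P$ that satisfies (3) with $r=q$ and $\nu=\mu_q$.

In Lemma 3 we then have $\ell=0$ and $d_z=b\log(q_z/q_{\min})$, where $q_{\min}=\min_zq_z$. Hence
$$\Delta(P)\le b\log(Nq_{\min})+3\beta\le3\beta.$$
The second claim follows from Theorem 2. ∎

Thus positivity of the source alone does not give convergence for every $c$. The convergence statement in [4] also assumes a positive lower bound on the encoder entries, which we do not impose.

## VI. Conclusion

For $N\ge3$ and $\beta>1$, we determined the worst-case long-run gap of the exact-step ADMM of [4] up to an additive $O(\beta)$. The choice $c=(\beta-1)N$ gives a global guarantee that is independent of all alphabet sizes. No choice of $c$ and $\omega$ that depends only on $N$ and $\beta$ guarantees convergence to a global minimizer from every initial point.

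Three questions remain open. Our additive terms do not match in order as $\beta\downarrow1$. The large-penalty lower bound uses a specially chosen open set of initial states, so a prescribed initialization may do better. Finally, we do not know how much of Theorem 1 survives when the encoder block is minimized only locally.

## Appendix A: Proof of Lemma 1

Since $\nu=\mu^++c(q-q^+)$, the left side of the lemma equals
$$\langle\mu^+-\mu_v,r-q^+\rangle+c\langle q-q^+,r-v\rangle+\langle\mu^+-\mu_v,q^+-v\rangle.$$
Using $\mu-\mu^+=c(r-q^+)$, the first term is
$$\frac1{2c}\big(\|\mu-\mu_v\|^2-\|\mu^+-\mu_v\|^2\big)-\frac c2\|q^+-r\|^2.$$
The second term is
$$\frac c2\big(\|q-v\|^2-\|q^+-v\|^2+\|q^+-r\|^2-\|q-r\|^2\big).$$
Constant vectors are orthogonal to $q^+-v$, so by (4) the third term is
$$-bD(q^+\|v)-bD(v\|q^+)+\omega\big[D(v\|q)-D(v\|q^+)-D(q^+\|q)\big].$$
The sum of the three is the right side of the lemma minus $\omega D(q^+\|q)$. ∎

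## Appendix B: Proof of Lemma 2

Put $t=NT\|q-r\|^2/4$, so that $\frac c4\|q-r\|^2=bt$.

For (7), we may assume $q\ne r$. Let $\tau=\frac12\|q-r\|_1$. There are distributions $\pi,\pi_q,\pi_r$ with
$$q=(1-\tau)\pi+\tau\pi_q,\qquad r=(1-\tau)\pi+\tau\pi_r,\qquad\tau\pi_r=(r-q)_+.$$
The standard bounds on the entropy of a mixture give
$$H(q)\le(1-\tau)H(\pi)+\tau\log N+\log2,\qquad H(r)\ge(1-\tau)H(\pi)+\tau H(\pi_r).$$
Moreover, $H(\pi_r)\ge-\log\|\pi_r\|^2\ge-\log(\|q-r\|^2/\tau^2)$. Hence
$$H(q)-H(r)\le\log2+\tau\log\frac1T+\tau\log\frac t\tau+\tau\log\frac4\tau.$$
Now use $\tau\log(t/\tau)\le t-\tau$ and $\tau\log(4/\tau)-\tau\le4/e^2$ to obtain (7).

For (8), put $L=\log^+T$ and $\xi_z=(L-d_z/b)_+$. Then $0\le\xi_z\le L$ and $d_z/b\ge L-\xi_z$. By the Cauchy-Schwarz inequality,
$$\langle q-r,\xi\rangle\le L\sqrt N\,\|q-r\|\le t+\frac{L^2}T\le t+\frac4{e^2}.$$
Let $y_z=Nq_z$, so that $\sum_z(y_z-1)=0$. The left side of (8), divided by $b$, is therefore at least
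$$\frac1N\sum_z\big[(L-\xi_z)+y_z\xi_z+y_z-1-\log y_z\big]-\frac4{e^2}.$$
If $y_z\ge1$, the bracket is at least $L\ge\log(1+L)$. If $y_z<1$, it is at least
$$(1+L)y_z-1-\log y_z\ge\log\big((1+L)y_z\big)-\log y_z=\log(1+L).$$
This proves (8). ∎

## Appendix C: Proof of Lemma 4

From (14) and $N\ge3$,
$$\frac wa=\frac{(1-\alpha)(N-1)}{\alpha M}\ge6,\qquad NTaw\ge\frac{\alpha T(1-\alpha)}M\ge\frac92.\tag{16}$$
Write $r=BP$, $\rho=\|r-v\|$ and $s=v_1-r_1\le\rho$. Since $Y=X$, we have $G_0=bH(Z|X)$, and so
$$\frac{Q(P)}b=H(Z|X)-s\log\frac{1-\alpha}a+\frac{NT}2\rho^2.\tag{17}$$

We first show that $Q(P)>0$ whenever $\rho>0$. This is clear if $s\le0$. For $s>0$, it suffices to prove
$$H(Z|X)+\frac{NT}2\rho^2>s\log\frac1a.\tag{18}$$

If $\rho\ge w/6$, then (16) gives
$$\frac{NT\rho}2\ge\frac3{8a}>\frac1{ea}\ge\log\frac1a,$$
and (18) follows from $s\le\rho$.

Suppose instead that $\rho<w/6$. For heavy letters $x$ and symbols $z\ge2$, put $t_{xz}=wP(z|x)$. These numbers sum to at least $(1-\alpha)-r_1=s$, and each satisfies $t_{xz}\le r_z\le a+\rho<w/e$. We claim that
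$$H(Z|X)\ge\sum_{x,z}t_{xz}\log\frac w{t_{xz}}\ge s\log\frac ws.$$
The first inequality drops non-negative terms. If some $t_{xz}\ge s$, the second holds because $t\log(w/t)$ is increasing on $[0,w/e]$. Otherwise it holds because every logarithm in the sum is at least $\log(w/s)>0$. Using $y\ge1+\log y$ and (16), we get
$$H(Z|X)+\frac{NT}2\rho^2\ge s\Big[\log\frac ws+\frac{NTs}2\Big]\ge s\Big[1+\log\frac{NTw}2\Big]>s\log\frac1a.$$
This proves (18).

Now suppose that no $\kappa>0$ works. Then there are encoders $P_i$ with $\rho_i>0$ and $Q(P_i)/\rho_i\to0$. Along a subsequence, $P_i\to P_\infty$ with $Q(P_\infty)=0$. By the first part, $BP_\infty=v$, and then (17) shows that $P_\infty$ is deterministic.

Let $\epsilon_i$ be the probability that the output of $P_i$ differs from that of $P_\infty$. Then $\rho_i\le2\epsilon_i$. Let $\zeta_i$ be the largest entry of $P_i$ at a position where $P_\infty$ is zero. We have $\zeta_i\to0$ and
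$$H_{P_i}(Z|X)\ge\epsilon_i\log(1/\zeta_i).$$
Thus $H_{P_i}(Z|X)/\rho_i\to\infty$. Since $s\le\rho$ in (17), it follows that $Q(P_i)/\rho_i\to\infty$, a contradiction. ∎
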